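# Exact Outlier Mining in Random High-Dimensional Data Sets: How Many Distances Does Pruning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *HilOut* algorithm of Angiulli and Pizzuti uses Hilbert curves to find, among $N$ points, the $n$ with the largest sum of distances to their $k$ nearest neighbors. We study how many distances this task requires on random data. The coordinates are independent scaled copies of one light-tailed variable, the effective dimension grows faster than $\log N$, and $n,k=N^{o(1)}$. All bounds hold with probability tending to one.

On standard Gaussian data of dimension $N^{o(1)}$ under $L_2$, the first phase of in-memory *HilOut* leaves almost every point a candidate, and the algorithm evaluates at least $N^{3-\sqrt3-o(1)}$ distances. Scanning in input order already achieves this exponent. We give an algorithm that sorts once, is exact on every input, and evaluates $O(N(n+k))$ distances on the same data.

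Under $L_2$ this linear bound holds whenever the kurtosis of the coordinates exceeds $7/3$. For kurtosis strictly between $1$ and $7/3$, the algorithm approaches an explicit exponent greater than one. This exponent is optimal among algorithms that choose each point's scan orders from short summaries of it. If the effective dimension is at least $N^2$, it is also optimal among adaptive pruning algorithms that read distances in finite precision. The results extend to every $L_t$ metric with $1\le t<\infty$.

## 1 Introduction

Distance-based outlier mining ranks the points of a data set by their isolation and reports the first $n$. Angiulli and Pizzuti [6] measure isolation by the *weight*, the sum of the distances to the $k$ nearest neighbors. Most weights need not be computed. A point can be *pruned* as soon as some $k$ of its distances add up to less than the weight of the $n$-th outlier. The cost of an exact algorithm therefore depends on how quickly it finds good enough neighbors for the ordinary points.

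*HilOut* [6] looks for them along $d+1$ shifted Hilbert curves, where $d$ is the dimension. This first phase guarantees an approximation. A second, potentially quadratic phase resolves the remaining candidates. In the experiments of [6], which include Gaussian data, the second phase was never needed. We ask whether this behavior persists as the data grow, and how much any other choice of neighbors could gain.

We consider $N$ independent points whose coordinates are independent scaled copies of one light-tailed variable. We assume that $n,k=N^{o(1)}$ and that the effective dimension, which equals $d$ when the scales are equal, grows faster than $\log N$. The answer depends on one number: the correlation $\rho$ between the $t$-th powers of two $L_t$ distances that share an endpoint. We assume $\rho>0$ and put $s=\sqrt{\rho/(1-\rho)}$. With probability tending to one, the following hold.

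- **Hilbert curves do not improve the exponent.** For $d=N^{o(1)}$, in-memory *HilOut* evaluates at least $N^{2/(1+s)-o(1)}$ distances. Scanning in input order attains this exponent.
- **One sort does improve it.** Our algorithm, *HubOut*, compares every point with the most central points first. It evaluates $O(N(n+k))$ distances if $\rho>1/5$. In general it evaluates at most $N^{\chi+\epsilon}$, for an explicit $\chi$ and any fixed $\epsilon>0$.
- **The threshold $1/5$ is sharp in two general models.** For $\rho<1/5$ we have $\chi>1$. No algorithm that chooses a point's scan orders from short summaries of it has a smaller exponent, even if it knows all the other points. Adaptive pruning algorithms with finite precision are superlinear when the effective dimension is at least a fixed power of $N$, and need exponent $\chi$ when it is at least $N^2$.

Under $L_2$, the value $\rho=1/5$ corresponds to kurtosis $7/3$. The two usual synthetic distributions fall on opposite sides of it.

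| Coordinates | Kurtosis | $\rho$ | Lower bound on the exponent of *HilOut* | $\chi$ |
|---|---|---|---|---|
| Gaussian | $3$ | $1/4$ | $3-\sqrt3\approx1.268$ | $1$ |
| Uniform | $9/5$ | $1/7$ | $\approx1.420$ | $\approx1.060$ |

These results are asymptotic and do not contradict the measurements in [6]. The lower bounds count the distances needed to justify pruning. They are not time bounds for unrestricted computation on the coordinates.

Section 2 reviews earlier work. Section 3 defines the data and the classes of algorithms, and derives the properties we need. Section 4 describes and analyzes *HubOut*. Section 5 proves the lower bounds.

## 2 Related Work

*Distance-based* outliers are due to Knorr and Ng [14], and the top-$n$ formulation to Ramaswamy et al. [18]. Bay and Schwabacher [7] observed that a nested loop with pruning often scales almost linearly on randomly ordered data. Their average-case analysis relates the cost of a point to the probability that a random point lies within the cutoff distance. Our bound for input order follows that idea and determines how the cutoff behaves in high dimension.

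Later exact methods use solving sets [5], clustering [12], or sorting by distance to a reference point [8]. Orair et al. [16] compare strategies for ranking neighbors and candidates. Amagata et al. [1] filter with a proximity graph. Their cost is $N$ times the number of points that survive the filter, a number they assess experimentally. To our knowledge, none of these works proves a growth exponent, or a matching lower bound, when the dimension grows with $N$.

*Hubness* is the tendency of points near the mean to be the nearest neighbors of many others [17]. Angiulli [3, 4] derived limiting distributions of distances and outlier scores for independent coordinates, and identified the norm of a point and the kurtosis as the governing parameters. *HubOut* combines this known phenomenon with standard best-first evaluation of upper bounds. Our contribution is the resulting complexity, its threshold, and the lower bounds.

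Our scan model resembles the models of *hashing lower bounds* [2, 15]. Lemma 7 is in the spirit of the correlation inequality of Chakrabarti and Regev [10], which controls inner products between two large sets. We prove the version we need directly.

## 3 Definitions

### 3.1 Outliers and random data sets

Fix a real $t\ge1$ and let $\mathrm d_t$ be the $L_t$ distance. The weight $\omega_k(p)$ of a point $p$ of a data set $\mathbf{DB}$ is the sum of its $k$ smallest distances to other points. The *outliers* are the $n$ points of largest weight, with ties broken by identifier. We write $\omega^*$ for the true weight of the $n$-th outlier.

**Definition 1 (Random data set).** Let $X$ be a nonconstant real random variable with $\mathbb E\exp(\theta_0|X|^t)<\infty$ for some $\theta_0>0$. Let $\mu$ be the law of $(\sigma_1X_1,\dots,\sigma_dX_d)$, where the $X_i$ are independent copies of $X$ and $\sigma_i>0$. The set $\mathbf{DB}$ consists of $N$ independent points with law $\mu$. Its *effective dimension* is
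$$\Delta=\sum_i\sigma_i^{2t}\Big/\max_i\sigma_i^{2t}.$$

For $t=2$ this includes every Gaussian distribution, centered and written in its principal axes. If the covariance is $\Sigma$, then $\Delta=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2$.

**Definition 2 (Correlation).** Let $\rho$ be the correlation between $|X_1-X_2|^t$ and $|X_1-X_3|^t$. Put $s=\sqrt{\rho/(1-\rho)}$ and $c=\sqrt{1-s^2}$.

We use the Hoeffding decomposition [13] of a symmetric function,
$$f(x,y)=\bar f+f_1(x)+f_1(y)+f_2(x,y),$$
where $\bar f=\mathbb Ef(X_1,X_2)$ and $f_1(x)=\mathbb Ef(x,X)-\bar f$. It satisfies $\mathbb Ef_2(x,X)=0$ for every $x$.

For $f=|x-y|^t$, let $v_1,v_2$ be the variances of $f_1,f_2$. Then $\rho=v_1/(2v_1+v_2)$ and $s^2=v_1/(v_1+v_2)$. Moreover $v_2>0$. Otherwise $f(X_1,X_2)+f(X_3,X_4)=f(X_1,X_3)+f(X_2,X_4)$ almost surely, which fails when $X_1,X_2$ are near one point of the support and $X_3,X_4$ are near another.

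For $t=2$ and $X$ standardized with kurtosis $\kappa$, we have $f_1=x^2-1$ and $f_2=-2xy$. Hence $\rho=(\kappa-1)/(2\kappa+2)$.

Throughout, $N\to\infty$, the parameters $d,\sigma_i,n,k$ may depend on $N$, and we assume:

**(A)** $\mathbf{DB}$ is as in Definition 1, $X$ and $t$ are fixed, $\rho>0$, $\Delta/\ln N\to\infty$, and $n,k=N^{o(1)}$.

Thus $0<s,c<1$. "W.h.p." means with probability tending to one. "Almost all" means all but an $o(1)$ fraction.

**Definition 3 (Exponent).** Put $b(a)=1-s+sa$ and $\psi(x)=s\sqrt{1-x^2}+cx$. The function $\psi$ increases on $[-1,c]$, with $\psi(0)=s$ and $\psi(c)=1$. For $a\in[0,1]$, let $\gamma(a)$ be the least $x\in[0,c]$ with $\psi(x)\ge b(a)$. Explicitly,
$$\gamma(a)=\max\Big\{0,\;c\,b(a)-s\sqrt{1-b(a)^2}\Big\}.$$
We define
$$\chi=1+\max_{0\le a\le1}\big(\gamma(a)^2-a^2\big).$$

**Lemma 1.** *If $\rho<1/5$, then $\gamma(0)>0$ and $\chi>1$. If $\rho\ge1/5$, then $\gamma(a)<a$ for all $a\in(0,1]$ and $\chi=1$.*

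**Proof.** The condition $\rho<1/5$ means $s<1/2$, that is, $b(0)>\psi(0)$. This gives the first claim.

If $s\ge1/2$, the concave function $\psi-b$ equals $2s-1\ge0$ at $0$ and $s(1-c)>0$ at $c$. So it is positive on $(0,c]$, and $\gamma(a)<a$ there. For $a>c$ we have $\gamma(a)\le c<a$. Finally $\gamma(0)=0$. $\square$

### 3.2 Pruning algorithms

**Definition 4 (Witness).** A data point $q\ne p$ is a *witness* for $p$ if $\mathrm d_t(p,q)\le\omega^*/k$.

Any $k$ points whose distances from $p$ add up to at most $\omega^*$ include a witness. Our lower bounds only require an algorithm to find one witness for each point it does not report.

A *box* is a Cartesian product of $d$ Borel subsets of $\mathbb R$. A *box order* assigns to the points of the bounding box of $\mathbf{DB}$ binary keys of a common length $N^{O(1)}$, so that the points whose keys have any given prefix form a box. The key map may depend on the data only through the bounding box. The data are sorted by key, with ties broken by identifier.

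The usual Hilbert curve [9] visits the subcells of each cell in reflected Gray-code order, up to permutations and reflections of the axes. Each successive key bit therefore fixes one binary digit of one coordinate. Hence every shifted Hilbert curve of order $N^{O(1)}$ is a box order when $d=N^{O(1)}$, also after the data are translated and uniformly scaled into the unit cube. The Z-order is another example. Concatenations of such keys, which describe repeated stable sorting, are box orders too.

**Definition 5 (Window algorithm).** A *window algorithm* uses $N^{o(1)}$ box orders. In each sorted list it evaluates the distances from $p$ to a contiguous window around $p$. Window lengths may be chosen in any way. Every unreported point must have a witness in one of its windows.

A *summary* is a map from $\mathbb R^d$ to bit strings of a given length, chosen independently of the data.

**Definition 6 (Scan algorithm).** A *scan algorithm* uses $N^{o(1)}$ summaries $S_j$ of $B=o(\Delta)$ bits each. For every $p$ and $j$ it orders $\mathbf{DB}\setminus\{p\}$ by an arbitrary rule depending on $S_j(p)$, the identifier of $p$, and all coordinates of all other points. It evaluates the distances from $p$ to a prefix of each order. Prefix lengths may be chosen in any way. Every unreported point must have a witness in one of its prefixes.

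**Definition 7 (Adaptive algorithm).** An *adaptive algorithm* receives a summary of $N^{o(1)}$ bits of each point and evaluates distances one at a time. It chooses the next pair by an arbitrary rule depending on the summaries and on all previous distances, each rounded to $N^{o(1)}$ bits by a data-independent map. For every unreported point it must evaluate the distance to a witness.

Algorithms may use random bits independent of the data. We fix these bits in the proofs.

### 3.3 Further definitions and properties

Choose the unit of length so that the numbers $\lambda_i=\sigma_i^t$ satisfy $\sum\lambda_i^2=1$. Then $\lambda_i\le\Delta^{-1/2}$. Put $L=\sqrt{2\ln N}$.

Decompose the truncated function $\min\{|x-y|^t,K\}$, where $K\to\infty$. The variances of its components $f_1,f_2$ tend to $v_1,v_2$. Let $\hat f_1,\hat f_2$ be these components scaled to variance one, and let $H=O(K)$ bound their absolute values. The truncation is used only in the analysis. We let $K$ grow so slowly that $H=N^{o(1)}$ and $H^4\ln N=o(\Delta)$. When a scan algorithm is given, we also require $H^4B=o(\Delta)$.

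**Definition 8 (Level and interaction).** The *level* of $p$ and the *interaction* of $p$ and $q$ are
$$a_p=\frac1L\sum_i\lambda_i\hat f_1(p_i/\sigma_i),\qquad z_{pq}=\frac1L\sum_i\lambda_i\hat f_2(p_i/\sigma_i,q_i/\sigma_i).$$
We write $V_{pq}=(a_q,z_{pq})$ and $\delta_{pq}=s\,a_q+c\,z_{pq}$.

Points of low level are the hubs. Call $p$ *regular* if, for a random $q$, the covariance matrix of $LV_{pq}$ differs from the identity by at most $\eta=(H^4\ln N/\Delta)^{1/4}=o(1)$ in each entry.

**Lemma 2.** *Assume (A). W.h.p. all data points are regular. For fixed $y\in\mathbb R^2$, uniformly over regular $p$,*
$$\mathbb E_q\exp\big(L^2\langle y,V_{pq}\rangle\big)=N^{|y|^2+o(1)}.\tag{1}$$
*If $F\subseteq\mathbb R^2$ is a fixed nonempty open set or the closure of one, then, uniformly over regular $p$,*
$$\Pr_q[V_{pq}\in F]=N^{-\inf_{v\in F}|v|^2+o(1)}.\tag{2}$$

**Proof.** For random $p$, the expected covariance matrix is the identity. Each entry is a sum of independent terms, the $i$-th bounded by $H^2\lambda_i^2$. As $\sum\lambda_i^4\le1/\Delta$, Hoeffding's inequality shows that $p$ is irregular with probability at most $4\exp(-\eta^2\Delta/(2H^4))=4N^{-1/(2\eta^2)}$. This is $o(1/N)$.

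For fixed $p$, the exponent in (1) is a sum of independent centered terms of size $O(LH/\sqrt\Delta)=o(1)$. Each such term $Y$ satisfies
$$\ln\mathbb Ee^Y=(1+o(1))\,\mathbb EY^2/2.\tag{3}$$
Summing gives (1).

The Gärtner–Ellis theorem [11, Theorem 2.3.6] states, in the case we need, that if $L^{-2}\ln\mathbb E\exp(L^2\langle y,V\rangle)\to|y|^2/2$ for all $y$, then $V$ satisfies the large deviation principle with speed $L^2$ and rate $|v|^2/2$. This gives (2) along every sequence of regular points, and hence uniformly. $\square$

We will repeatedly use the following *counting argument*. For fixed $a<1$, the number of data points of level at least $a$ is binomial with mean tending to infinity. Suppose the probability that $p$ is regular, has level at least $a$, and has some further property is $o(\Pr[a_p\ge a])$. By Markov's inequality, w.h.p. almost all points of level at least $a$ lack that property.

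For each fixed choice of the parameters, the following hold w.h.p.

- **(P1)** For $a\in[0,1)$, there are $N^{1-a^2+o(1)}$ points of level at least $a$, and $N^{1-a^2+o(1)}$ of level at most $-a$. All points satisfy $|a_p|\le1+o(1)$, and all pairs satisfy $|z_{pq}|\le2$.
- **(P2)** If $F$ is open and meets the open unit disc, every $p$ has at least $k$ other data points $q$ with $V_{pq}\in F$.
- **(P3)** For $a<1$ and $\xi>0$, almost all points $p$ of level at least $a$ satisfy $|V_{pq}|<1+\xi$ for every other data point $q$.

Property (P1) follows from (2), binomial concentration and union bounds. In (P2), given a regular $p$, the count is binomial with mean $N^{\Omega(1)}$, so Chernoff's bound permits a union bound over $p$. In (P3), a regular $p$ fails with probability at most $N^{1-(1+\xi)^2+o(1)}=o(1)$, and the counting argument applies.

**Lemma 3.** *Assume (A). There is an increasing affine map $\varphi$, depending on $N$ but not on the data, such that w.h.p., uniformly over pairs of data points,*
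$$\varphi(\mathrm d_t(p,q))=s\,a_p+\delta_{pq}+o(1),\qquad\varphi(\omega^*/k)=s-1+o(1).$$
*Moreover, w.h.p. the ratio of the largest to the smallest distance is $1+o(1)$.*

**Proof.** Let $D=\mathrm d_t(p,q)^t$ and $M=\mathbb ED$. Since $\sum\lambda_i\ge\sqrt\Delta$, we have $L=o(M)$.

The part of $D-M$ removed by truncation is $R=\sum\lambda_iY_i$, where the $Y_i$ are independent copies of $Y$, the centered version of $\max\{|X_1-X_2|^t-K,0\}$. For a small constant $\theta_1>0$ and $|\theta|\le\theta_1$, dominated convergence gives
$$\mathbb Ee^{\theta Y}\le1+\theta^2\,\mathbb E\big[Y^2e^{\theta_1|Y|}\big]=1+o(1)\,\theta^2.$$
Hence $\mathbb Ee^{\pm CLR}\le N^{o(1)}$ for every constant $C$, and $\Pr[|R|\ge\epsilon L]\le N^{-2C\epsilon+o(1)}$. So w.h.p. $R=o(L)$ for all pairs. Together with (P1), this gives
$$D=M+L\sqrt{v_1+v_2}\,\big(s\,a_p+\delta_{pq}+o(1)\big).$$
Expanding $D^{1/t}$ to first order around $M$ gives $\varphi$ and the claim about the ratio.

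Now fix $\xi\in(0,1)$. By (P2), every $p$ has $k$ points $q$ with $\delta_{pq}<-1+\xi$. Thus $\varphi(\omega_k(p)/k)\le s-1+\xi+o(1)$ for all $p$. By (P1) and (P3), more than $n$ points have $a_p\ge1-\xi$ and $\delta_{pq}\ge-|V_{pq}|>-1-\xi$ for all $q$. For these points $\varphi(\omega_k(p)/k)\ge s-1-2\xi-o(1)$. Since $\xi$ is arbitrary, the lemma follows. $\square$

In particular, for constants $a$ and $b'>b(a)$, w.h.p. all pairs satisfy
$$a_p\ge a\ \text{ and }\ q\text{ is a witness for }p\quad\Longrightarrow\quad\delta_{pq}\le-b(a)+o(1),\tag{4}$$
$$a_p\le a\ \text{ and }\ \delta_{pq}\le-b'\quad\Longrightarrow\quad\mathrm d_t(p,q)<\omega^*/k.\tag{5}$$

Lemma 3 also justifies the witness requirement. Consider an algorithm that sees only distances and returns the outliers and their weights in every finite metric space. Suppose it has found no witness for an unreported point $p$. Raise all unevaluated distances from $p$ to twice the minimum distance. All distances now lie within a factor of two, so they form a metric, and the run is unchanged. But $p$ now has weight greater than $\omega^*$, so the answer is wrong.

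## 4 Algorithm

*HubOut* is shown in Figure 1. It estimates the level of each point from its distances to a constant number $\ell$ of pivots, and sorts the data once by this estimate. For each point $p$ it keeps a prefix length $m(p)$ and an upper bound $u(p)$ on the weight.

The function $\mathit{Bound}(p,m)$ evaluates the distances from $p$ to the first $m$ points of the list other than $p$, and returns the sum of the $k$ smallest. For $\ell=0$ the list is the input order. The additional space is $O(N)$.

```
Algorithm HubOut(DB, n, k, ℓ)
begin
  take the first ℓ points as pivots and evaluate all their distances;
  list the other points by increasing mean distance to the pivots,
    breaking ties by id, and append the pivots;
  for each pivot p do  m(p) := N-1;  u(p) := weight of p;
  for each other p do  m(p) := k;    u(p) := Bound(p, k);
  put all points in a max-heap ordered by (u(p), id(p));
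  while fewer than n points have been reported do begin
    remove the top point p from the heap;
    if m(p) = N-1 then report p and u(p)
    else begin                                      (* rescan *)
      m(p) := min(2 m(p), N-1);
      u(p) := Bound(p, m(p));
      put p back in the heap;
    end;
  end;
end.
```

Figure 1: The algorithm *HubOut*.

**Lemma 4.** *HubOut returns the outliers on every input. Apart from the pivot distances, it spends at most $3N$ evaluations on any point. Suppose $p$ is not an outlier and, for some $m\ge k$, $\mathit{Bound}(p,m)$ is less than $\omega^*$ or equal to $\omega_k(p)$. Then HubOut spends at most $4m$ evaluations on $p$, and at most $k$ if $m=k$.*

**Proof.** We always have $u(p)\ge\omega_k(p)$, with equality when $m(p)=N-1$. So points are reported in decreasing order of weight and identifier. The $n$-th outlier stays in the heap until the end. A non-outlier with $u(p)<\omega^*$ or $u(p)=\omega_k(p)$ lies below it and is never rescanned. The counts follow by summing the doubling prefix lengths. $\square$

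For a non-pivot $p$, the order of the other points does not depend on $p$, and the pivots scan everything. Thus *HubOut* is a scan algorithm with an empty summary.

### 4.1 Complexity analysis

Let $\ell\ge1$ be constant and put $\tau=2/(s\sqrt\ell)$. Given a regular non-pivot $q$, its interactions with the pivots are independent. By (1) and Markov's inequality, their mean exceeds $2/\sqrt\ell$ in absolute value with probability at most $N^{-4+o(1)}$.

By Lemma 3, w.h.p. the sort key of every non-pivot therefore equals its level to within $\tau$, after a common increasing affine transformation. Also, w.h.p. the pivots have level $o(1)$. So for fixed $y\in(0,1]$,
$$a_q\le-y\ \text{ and }\ q'\text{ precedes }q\quad\Longrightarrow\quad a_{q'}\le-y+2\tau.\tag{6}$$
By (P1), it follows that
$$\text{all points of level at most }-y\text{ lie in the first }N^{1-y^2+4\tau+o(1)}\text{ positions.}\tag{7}$$

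**Lemma 5.** *Assume (A) and fix $0\le a<a'\le1$. W.h.p. HubOut spends at most $4N^{\gamma(a')^2+5\tau}$ evaluations, apart from the pivot distances, on each point of level at most $a$.*

**Proof.** Put $g=\gamma(a')$ and $y=\sqrt{1-g^2}>0$. Choose $\xi\in(0,1)$ with $2\xi<\tau$ and $(1-\xi)b(a')>b(a)$. The open set
$$F=\{(x_1,x_2):\ x_1<-(1-\xi)y,\ \ sx_1+cx_2<-(1-\xi)b(a')\}$$
contains $-(1-\xi/2)(y,g)$, because $sy+cg=\psi(g)\ge b(a')$.

By (P2), every $p$ has $k$ points $q$ with $V_{pq}\in F$. By (7), they lie in the first $N^{g^2+5\tau}$ positions. If $a_p\le a$, then by (5) their distances from $p$ add up to less than $\omega^*$. So $p$ is not an outlier, and Lemma 4 applies. $\square$

**Theorem 1.** *Assume (A).*

1. *With $\ell=0$, w.h.p. HubOut evaluates at most $N^{2/(1+s)+o(1)}$ distances.*
2. *For every $\epsilon>0$ and every sufficiently large constant $\ell$, w.h.p. it evaluates at most $N^{\chi+\epsilon}$ distances.*
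3. *If $\rho>1/5$, then for every sufficiently large constant $\ell$, w.h.p. it evaluates at most $(\ell+k+3n+o(1))N$ distances. Its running time is then $O(dN(n+k)+N\log N)$, counting $O(d)$ per distance.*

**Proof.** We begin with part 2. Fix a large integer $J$. For $1\le j<J$, let class $j$ consist of the points with level in $((j-1)/J,\,j/J]$, and add all points of nonpositive level to class 1. By (P1) and Lemma 5, class $j$ costs at most
$$N^{1-((j-1)/J)^2+\gamma((j+1)/J)^2+5\tau+o(1)}.\tag{8}$$
At most $N^{2/J}$ points remain, and each costs at most $3N$. Since $\gamma$ is uniformly continuous and $\chi\ge1$, part 2 follows for large $J$ and $\ell$.

For part 1, fix $0\le a<a'\le1$ and $\epsilon>0$. Given a regular $p$, the other points satisfy $\delta_{pq}\le-b(a')$ independently, each with probability $N^{-b(a')^2+o(1)}$. By Chernoff's bound, (5) and Lemma 4, w.h.p. every point of level at most $a$ costs at most $4N^{b(a')^2+\epsilon}$. The same division into classes gives the exponent
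$$1+\max_{0\le a\le1}\big(b(a)^2-a^2\big)=\frac2{1+s},\tag{9}$$
where the maximum is attained at $a=s/(1+s)$.

For part 3, we have $b(0)<s$. Fix $\alpha>0$ with $b(\alpha)+2\alpha<s$. Then $\gamma(2\alpha)=0$. We show that, for small enough $\tau$, the rescans of non-outliers cost $N^{1-\Omega(1)}$ in total. There are three ranges of levels.

*Low levels, $a_p\le\alpha$.* Assume $3\tau<\alpha$. By (P1), more than $k$ points have level at most $-1+\tau$. By (6), the first $k+1$ points of the list therefore have level at most $-1+3\tau$.

Call $p$ *exceptional* if $z_{pq}\ge\alpha$ for some other data point $q$ of level at most $-1+3\tau$. By (2) and Markov's inequality, w.h.p. the number of exceptional points is at most
$$N^{2-(1-3\tau)^2-\alpha^2+o(1)}\le N^{1+6\tau-\alpha^2+o(1)}.$$
If $p$ is not exceptional, each of the first $k$ points it scans has $\delta_{pq}\le-s+3\tau+\alpha<-b(\alpha)$. By (5), such a point of low level is never rescanned. By Lemma 5 with $a'=2\alpha$, each exceptional point of low level costs at most $4N^{5\tau}$. The total is at most $N^{1+11\tau-\alpha^2+o(1)}$.

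*High levels, $a_p>1-\zeta$.* To choose the constant $\zeta$, put
$$F_\zeta=\{(x_1,x_2):\ x_1\ge-s/2,\ \ sx_1+cx_2\le-1+\zeta\}.$$
The only point of the closed unit disc with $sx_1+cx_2\le-1$ is $(-s,-c)$, which is not in $F_0$. By compactness, we can fix $0<\zeta<s^2/16$ such that $|v|^2\ge1+3\zeta$ on $F_\zeta$.

By (2), the expected number of pairs with $p$ regular, $a_p>1-\zeta$ and $V_{pq}\in F_\zeta$ is at most $N^{2-(1-\zeta)^2-(1+3\zeta)+o(1)}=o(1)$. So w.h.p. there are none. On the other hand, (P2) and Lemma 3 show that each of the $k$ nearest neighbors $q$ of any $p$ has $\delta_{pq}\le-1+\zeta$.

Hence all $k$ nearest neighbors of a point of high level have level below $-s/2$. By (7), a prefix of length $N^{1-s^2/4+5\tau}$ gives its exact weight. There are at most $N^{2\zeta}$ points of high level. By Lemma 4, the non-outliers among them cost at most $4N^{1-s^2/8+5\tau}$ in total.

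*Intermediate levels, $\alpha<a_p\le1-\zeta$.* By Lemma 1, the maximum of $\gamma(a)^2-a^2$ on $[\alpha,1]$ is negative. For large $J>1/\zeta$ and small $\tau$, the bound (8) is therefore $N^{1-\Omega(1)}$ for every class that meets this range.

The constants $\alpha,\zeta,J$ do not depend on $\tau$, so all three totals are $N^{1-\Omega(1)}$ for large $\ell$. The pivots, the initial scans and the outliers add at most $(\ell+k+3n)N$ evaluations. There are $o(N)$ rescans, so sorting and heap operations take $O(N\log N)$ time. Selecting the $k$ smallest distances in a scan takes time linear in its length. $\square$

## 5 Lower Bounds

### 5.1 Space-filling curves

Conditioning on a box of probability $N^{-O(1)}$ affects only about $\log N$ coordinates of a random point. This is too few to influence its distances, so a window behaves like a random sample.

**Lemma 6.** *Assume (A) and $d=N^{o(1)}$, and take $N^{o(1)}$ box orders. Fix $\epsilon>0$ and $a<1$ with $b(a)>0$. W.h.p. almost all points of level at least $a$ have no witness within $w=N^{b(a)^2-\epsilon}$ positions in any of the lists.*

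**Proof.** Choose constants $0<b'<b''<b(a)$ with $b'^2>b(a)^2-\epsilon$. For regular $p$, put $W_p=\{x\in\mathbb R^d:\delta_{px}\le-b''\}$. By (4), it suffices to show that the windows avoid $W_p$. We first claim that, for each constant $C>0$ and uniformly over boxes $I=\prod I_i$,
$$\mu(I\cap W_p)\le N^{-b'^2+o(1)}\mu(I)+N^{-C}.\tag{10}$$

We may assume $\mu(I)\ge N^{-C}$. Draw $x$ from $\mu$. Redraw each coordinate that falls outside $I_i$ from its law conditioned on $I_i$. The resulting point $x'$ has law $\mu$ conditioned on $I$.

The number $Q$ of redrawn coordinates is a sum of independent indicators, and $\mathbb EQ\le\ln(1/\mu(I))\le C\ln N$. Hence $\mathbb Ee^Q\le N^{2C}$, and $Q\le(2C+1)\ln N$ except with probability $1/N$. When this bound holds,
$$|\delta_{px'}-\delta_{px}|\le\frac{4HQ}{L\sqrt\Delta}=o(1).$$
So $\Pr[x'\in W_p]\le\Pr[\delta_{px}\le-b']+1/N=N^{-b'^2+o(1)}$ by (2). This proves (10).

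Now fix a list and the identifiers of $p$ and $q$. Condition on all data points except $q$, with $p$ regular, and let $R$ be their bounding box. Let $E_q$ be the event that $q\notin R$ or that $q$ lands within $w$ positions of $p$.

If $q\in R$, the key map is already determined, and $q$ lands within $w$ positions of $p$ exactly when its key lies in a certain interval. An interval of binary keys is a disjoint union of sets defined by prefixes, at most two for each prefix length. The complement of $R$ is a disjoint union of $d$ boxes. Thus $E_q$ says that $q$ lies in a disjoint union of $N^{O(1)}$ boxes. For large $C$, (10) gives
$$\Pr[E_q\text{ and }q\in W_p]\le N^{-b'^2+o(1)}\Pr[E_q]+N^{-2}.$$
By averaging, the same inequality holds when we condition only on $p$.

In every data set, at most $2w+2d$ of the events $E_q$ occur. Sum over $q$ and over the lists. Given a regular $p$, the probability that some list has a point of $W_p$ within $w$ positions of $p$ is at most
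$$N^{o(1)}\big((2w+2d)N^{-b'^2}+N^{-1}\big)=o(1).$$
The counting argument completes the proof. $\square$

Below, *HilOut* means either in-memory version of [6], with or without stored neighbors. It uses the Gray-code Hilbert curve of order $N^{O(1)}$, and breaks ties by identifier or by stable sorting.

**Theorem 2.** *Assume (A) and $d=N^{o(1)}$. Every window algorithm w.h.p. evaluates at least $N^{2/(1+s)-o(1)}$ distances, and so does HilOut. Moreover, w.h.p. the first phase of HilOut runs all $d+1$ iterations and leaves $(1-o(1))N$ candidates.*

**Proof.** Apply Lemma 6 with $a=s/(1+s)$ and a small $\epsilon$. There are $N^{1-a^2+o(1)}$ non-outliers that each need a window longer than $N^{b(a)^2-\epsilon}$. An evaluated pair serves at most two points. The bound for window algorithms follows from (9), since $\epsilon$ is arbitrary.

*HilOut* obtains upper bounds on the weight of $p$ in two ways. Its procedure *InnerScan* adds $k$ distances evaluated in the current or earlier windows of $p$. Its function *FastUpperBound* bounds from above the sum of the distances to $k$ points within $k$ positions of $p$. So an upper bound of at most $\omega^*$ requires a witness in an evaluated window or within $k$ positions. Every non-outlier ends with such an upper bound. Since $k=N^{o(1)}$, the same count applies.

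For the last claim, apply Lemma 6 with a fixed $a<0$ such that $b(a)>0$. Almost all points have level at least $a$. So there is a set $U$ of $(1-o(1))N$ points with no witness within $4k$ positions in any list.

If an iteration starts with $N^*\ge N/2$ candidates, its windows have length at most $2kN/N^*\le4k$, except for the at most $2n$ points of its set $TOP$. By induction over the iterations, all but $2n(d+1)=o(N)$ points of $U$ keep an upper bound greater than $\omega^*$. The running cutoff of *HilOut* never exceeds $\omega^*$, so these points remain candidates and $N^*\ge N/2$ persists.

The phase stops early only when the $n$ largest upper bounds are true weights. This is impossible while more than $n$ upper bounds exceed $\omega^*$. $\square$

### 5.2 Scan algorithms and adaptive algorithms

A general algorithm may know the level of every other point. The next lemma shows that limited information about $p$ does not let it predict the interactions of $p$.

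Fix $g,\epsilon>0$. Call a point $q$ *bad* for a set $A\subseteq\mathbb R^d$ if a random $p$ satisfies
$$\Pr[z_{pq}\le-g\mid p\in A]>N^{-g^2+\epsilon}.$$

**Lemma 7.** *Assume (A). Let the integer $r\ge1$ and the real $T\ge0$ satisfy $r(T+r\ln N)H^4=o(\Delta)$. For large $N$ and every $A$ with $\mu(A)\ge e^{-T}$, a random point is bad for $A$ with probability at most $N^{-\epsilon r/2}$.*

**Proof.** Put $\Phi(q)=\mathbb E[\exp(-gL^2z_{pq})\mid p\in A]$. If $q$ is bad, then $\Phi(q)>N^{g^2+\epsilon}$. By Markov's inequality it suffices to prove $\mathbb E_q\Phi(q)^r\le N^{(g^2+o(1))r}$.

For points $p^1,\dots,p^r$, define
$$Y_i=\lambda_i\sum_{j=1}^r\hat f_2(p^j_i/\sigma_i,q_i/\sigma_i),\qquad U_i=\mathbb E_{q_i}Y_i^2,\qquad U=\sum_iU_i.$$
Given the $p^j$, the $Y_i$ are independent and centered, and $L|Y_i|\le LrH/\sqrt\Delta=o(1)$. By (3),
$$\mathbb E_q\Phi(q)^r\le\mathbb E\big[e^{\nu_0U}\mid p^1,\dots,p^r\in A\big],\qquad\nu_0=(g^2+o(1))\ln N,\tag{11}$$
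where the $p^j$ are independent with law $\mu$.

Without the conditioning, the $U_i$ are independent and $\mathbb EU=r$. Given $q_i$, the variable $Y_i$ is a sum of $r$ independent centered terms bounded by $H\lambda_i$. Jensen's inequality and integration of Hoeffding's tail bound give, for every integer $h\ge1$,
$$\mathbb EU_i^h\le\mathbb EY_i^{2h}\le h!\,(4rH^2\lambda_i^2)^h.$$
By hypothesis we can choose $\nu$ with $T+\ln N=o(\nu)$ and $\nu rH^4=o(\Delta)$. Summing the exponential series for each $U_i$ gives
$$\mathbb Ee^{\nu U}\le\exp\big(\nu r+32\nu^2r^2H^4/\Delta\big)=e^{(1+o(1))\nu r}.$$
Conditioning on $p^1,\dots,p^r\in A$ increases this expectation by a factor of at most $e^{rT}=e^{o(\nu r)}$. Since $\nu_0\le\nu$, Jensen's inequality now bounds the expectation on the right of (11) by $e^{(1+o(1))\nu_0r}$, as required. $\square$

**Theorem 3.** *Assume (A) and $\rho<1/5$.*

1. *Every scan algorithm w.h.p. evaluates at least $N^{\chi-o(1)}$ distances.*
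2. *If $\Delta\ge N^{2\theta}$ for a constant $\theta>0$, every adaptive algorithm w.h.p. evaluates at least $N^{\chi_\theta-o(1)}$ distances, where*
$$\chi_\theta=1+\max_{0\le a\le1}\big(\min\{\theta,\gamma(a)^2\}-a^2\big).$$
*Here $\chi_\theta>1$ for every $\theta>0$, and $\chi_\theta=\chi$ for $\theta\ge1$.*

**Proof.** The last sentence follows from $\gamma(0)>0$ and $\gamma\le1$. Let $a$ attain the maximum in $\chi$ or $\chi_\theta$, respectively. Since that maximum is positive, $a<1$ and $\gamma(a)>0$. Put $A_0=\{x:a_x\ge a\}$. By (2), $\mu(A_0)\ge1/N$ for large $N$.

Fix $0<g<\gamma(a)$. Then $\psi(g)<b(a)$, so we can choose $\xi>0$ with $(1+\xi)\psi(g)<b(a)$. If $|V_{pq}|<1+\xi$ and $z_{pq}>-g$, then $-V_{pq}/(1+\xi)$ lies in the unit disc and has second coordinate at most $g$. Since $\psi$ increases on $[-1,c]$, this gives $\delta_{pq}\ge-(1+\xi)\psi(g)$. By (4) and (P3), w.h.p.
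$$\text{for almost all data points }p\in A_0,\text{ every witness }q\text{ has }z_{pq}\le-g.\tag{12}$$

Call a comparison of $p$ with a point $q$ satisfying $z_{pq}\le-g$ a *success*. We show that, for a suitable $w$, the probability that $p$ lies in $A_0$ and has a success among its first $w$ comparisons is $o(\mu(A_0))$. For scan algorithms this refers to the first $w$ points of each order. Fix a small $\epsilon>0$ and the identifier of $p$.

*Scan algorithms.* Let $w=N^{g^2-2\epsilon}$. The values of one summary split $A_0$ into at most $2^B$ cells. Cells of measure below $2^{-B}N^{-2}$ have total measure at most $N^{-2}$.

For any other cell $A$, apply Lemma 7 with $r=\lceil6/\epsilon\rceil$ and $T=O(B+\ln N)$. Except with probability $N^{-2}$, none of the other data points is bad for $A$. Given these points, the scan order is the same for all $p\in A$. So, conditional on $p\in A$, its first $w$ entries contain a success with probability at most $wN^{-g^2+\epsilon}=N^{-\epsilon}$.

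Summing over cells and summaries bounds the required probability by
$$N^{o(1)}\big(\mu(A_0)(N^{-\epsilon}+N^{-2})+N^{-2}\big)=o(\mu(A_0)).$$

*Adaptive algorithms.* Let $w=\lceil N^{\min\{\theta,g^2\}-2\epsilon}\rceil$, with $\epsilon$ small enough that the exponent is positive. Let $B=N^{o(1)}$ bound the lengths of the summaries and of the rounded distances. We may assume that no pair is evaluated twice.

A *record* consists of a summary value, a sequence of fewer than $w$ distinct identifiers of other points, and a rounded distance for each. Its *cell* is the set of $x\in A_0$ with that summary and those rounded distances to the listed points. Call the cell *heavy* if its measure is at least $2^{-Bw}N^{-3}$.

A cell depends only on the listed points, so it is independent of every unlisted point. Apply Lemma 7 conditionally on the listed points, with
$$T=Bw+3\ln N,\qquad r=\big\lceil(2/\epsilon)\big((B+1)w+3\big)\big\rceil.$$
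This is allowed because $r(T+r\ln N)H^4\le w^2N^{o(1)}=o(\Delta)$. There are at most $w(2^BN)^w$ choices of a record and an unlisted identifier. By a union bound, except with probability $N^{-2}$, no heavy cell has an unlisted data point other than $p$ that is bad for it.

Fix all points other than $p$ so that this holds. The whole run is now a function of $p$. For each $j<w$, the summary of $p$ and the first $j$ answers involving $p$ determine the next point compared with $p$, if there is one. The values of $p\in A_0$ for which there is one therefore split into at most $2^{Bw}$ cells of records, each with its own unlisted next point.

In a heavy cell, the next comparison succeeds with conditional probability at most $N^{-g^2+\epsilon}$. The other cells have total measure at most $N^{-3}$. Summing over $j$ bounds the required probability by
$$w\big(\mu(A_0)N^{-g^2+\epsilon}+N^{-3}\big)+N^{-2}=o(\mu(A_0)).$$

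In both models, the counting argument, (12) and (P1) show that w.h.p. $N^{1-a^2+o(1)}$ unreported points each take part in more than $w$ evaluations. So at least $wN^{1-a^2-o(1)}$ distances are evaluated. Since $\epsilon$ can be arbitrarily small and $g$ arbitrarily close to $\gamma(a)$, the theorem follows. $\square$

The exponent $\chi$ can also be approached within the finite-precision model. Round distances to a grid of step $1/\ln N$ on the scale of $\varphi$, restricted to a bounded range that w.h.p. contains them all. Let *HubOut* sort and schedule with the distances rounded up. Stop when $n$ fully scanned points have rounded-down weights at least as large as every unfinished bound, or when all points are fully scanned. Then select the answer among the fully scanned points by their exact weights. A point is rescanned only while $\varphi(u(p)/k)\ge s-1-o(1)$, and the sort keys change by $o(1)$. The proof of Theorem 1(2) is therefore unaffected.

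## 6 Conclusions

Under assumption (A) and for $d=N^{o(1)}$, windows along Hilbert curves give no better exponent than input order. A single sort by centrality makes the number of distances linear in $N$, for fixed $n$ and $k$, whenever $\rho>1/5$. Under $L_2$ this includes all Gaussian distributions whose effective dimension grows faster than $\log N$.

Below the threshold, the same sort approaches the best exponent available to scan algorithms, and to adaptive algorithms when $\Delta\ge N^2$. At $\rho=1/5$ we obtain $N^{1+\epsilon}$ for every $\epsilon>0$ and do not know whether a linear count is possible. The analysis also leaves open effective dimension of order $\log N$, and values of $n$ and $k$ that grow polynomially with $N$.

## References

[1] D. Amagata, M. Onizuka, and T. Hara. Fast and exact outlier detection in metric spaces: a proximity graph-based approach. In *Proc. SIGMOD*, 2021. arXiv:2110.08959.

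[2] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. SODA*, 2017.

[3] F. Angiulli. On the behavior of intrinsically high-dimensional spaces: distances, direct and reverse nearest neighbors, and hubness. *Journal of Machine Learning Research*, 18, 2018.

[4] F. Angiulli. CFOF: a concentration free measure for anomaly detection. arXiv:1901.04992, 2019.

[5] F. Angiulli, S. Basta, and C. Pizzuti. Distance-based detection and prediction of outliers. *IEEE Trans. on Knowledge and Data Engineering*, 18(2), 2006.

[6] F. Angiulli and C. Pizzuti. Outlier mining in large high-dimensional data sets. *IEEE Trans. on Knowledge and Data Engineering*, 17(2):203–215, 2005.

[7] S. D. Bay and M. Schwabacher. Mining distance-based outliers in near linear time with randomization and a simple pruning rule. In *Proc. KDD*, 2003.

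[8] K. Bhaduri, B. L. Matthews, and C. R. Giannella. Algorithms for speeding up distance-based outlier detection. In *Proc. KDD*, 2011.

[9] A. R. Butz. Alternative algorithm for Hilbert's space-filling curve. *IEEE Trans. on Computers*, C-20(4), 1971.

[10] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

[11] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[12] A. Ghoting, S. Parthasarathy, and M. E. Otey. Fast mining of distance-based outliers in high-dimensional datasets. *Data Mining and Knowledge Discovery*, 16(3), 2008.

[13] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

[14] E. Knorr and R. Ng. Algorithms for mining distance-based outliers in large datasets. In *Proc. VLDB*, 1998.

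[15] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 21(4), 2007.

[16] G. H. Orair, C. H. C. Teixeira, W. Meira Jr., Y. Wang, and S. Parthasarathy. Distance-based outlier detection: consolidation and renewed bearing. *Proc. VLDB Endowment*, 3, 2010.

[17] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11, 2010.

[18] S. Ramaswamy, R. Rastogi, and K. Shim. Efficient algorithms for mining outliers from large data sets. In *Proc. SIGMOD*, 2000.
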